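# Sharp sample complexity of learning conditional and triangular transport maps with heterogeneously weighted costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical accuracy of a common approach to conditional sampling, in which one optimal transport problem is solved for a quadratic cost with very unequal weights. Baptista, Pooladian, Brennan, Marzouk and Niles-Weed analyzed this approach for Gaussians, leaving open the risk of the nonparametric estimators and the choice of the weights. We show that the sampling error is governed by the product of the weights. For conditional Brenier maps with $d_1$ covariates, $d_2$ responses and potentials that are $s$-Hölder in the covariate, the tuned entropic and nearest-neighbor estimators attain the minimax squared error $N^{-2/(d_2+2d_1/s)}$ whenever $s\le1$ and $2d_1+sd_2\ge4$. For Knothe–Rosenblatt maps with Lipschitz conditional laws in dimension $d\ge3$, the exact error exponent of the entropic estimator, optimized over all weights and regularization levels, is $2/(d(d+1))$. A simple rounding estimator achieves $1/(d+1)$.

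## 1. Introduction

Sampling from a conditional distribution, given only samples of the joint distribution, is a basic task in machine learning. It arises as posterior sampling in simulation-based inference, as the update step in filtering, and as generation given a covariate. A standard solution learns a triangular map that sends a reference law $\rho$ to the data law $\mu$. The canonical choices are the conditional Brenier map, which has two blocks, and the Knothe–Rosenblatt (KR) map, which has one block per coordinate.

Statistical guarantees exist for estimators that optimize over a class of triangular maps or potentials [2, 13]. Park, Moon and Kim [17] recently obtained minimax rates for conditional Brenier maps by binning the covariate.

A computationally attractive alternative rests on a theorem of Carlier, Galichon and Santambrogio [8], extended in [5]. The optimal map for the cost

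$$\tfrac12\|x-y\|_\sigma^2=\tfrac12\sum_{i=1}^d\sigma_i^2(x_i-y_i)^2 \tag{1.1}$$

becomes triangular as the ratios $\sigma_{i+1}/\sigma_i$ tend to zero. One can therefore rescale the data and call an ordinary transport solver. This device is used for conditional simulation [6, 12] and conditional flow matching [10, 14].

Baptista et al. [6] posed the problem of bounding the risk of these estimators and choosing the weights as a function of the sample size $N$. They obtained a rate for a parametric plug-in estimator between Gaussians. For the entropic and nearest-neighbor estimators, they gave heuristic tuning rules and experiments. To our knowledge, no sharp rate was known for either estimator.

We solve this problem using an idea of Xia and Shen [21]. To study stochastic neural networks with heterogeneous noise, they adapted the dyadic partition of Fournier and Guillin [11] to a box with unequal sides. The number of fine cells is then governed by the product of the sides, whose exponent is quadratic in $d$ when the sides decay geometrically. The cost (1.1) creates exactly this geometry. Here, however, the map must be accurate along the shortest side, so heterogeneity makes the problem harder.

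This paper makes three contributions.

1. We bound the empirical matching error uniformly in the weights. We also show that the product $\prod_i\sigma_i$ is a real obstruction to map estimation.
2. We find weights for which the entropic and nearest-neighbor estimators of a conditional Brenier map are minimax optimal, with no logarithmic loss.
3. We prove that learning a KR map to accuracy $\delta$ with the entropic estimator takes $\delta^{-d(d+1)/2+o(1)}$ samples under the best possible tuning, although $O(\delta^{-(d+1)})$ samples suffice for another estimator.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in Appendices A–D.

## 2. Error bounds on learning transport maps with a weighted cost

Let $\Omega=[0,1]^d$ and $N\ge3$. We normalize the weights by $\min_i\sigma_i=1$ and put

$$V=\prod_{i=1}^d\sigma_i,\qquad r_0=(V/N)^{1/d}.$$

We write $\langle x,y\rangle=\sum_i\sigma_i^2x_iy_i$, with norm $\|\cdot\|=\|\cdot\|_\sigma$ and closed balls $B(z,R)$. The corresponding gradient is $\nabla_\sigma=(\sigma_i^{-2}\partial_i)_i$, and the corresponding quadratic Wasserstein distance is $W_\sigma$. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. Constants $c,C>0$ depend only on the dimensions and on the parameters $M,L,s$ below. They never depend on $\sigma$, $\varepsilon$ or $N$.

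**Definition 2.1.** Let $X_1,\dots,X_N$ be i.i.d. from an absolutely continuous law $\rho$ on $\Omega$. Let $Y_1,\dots,Y_N$ be i.i.d. from a law $\mu$ on $\Omega$. The two samples may depend on each other. For $\varepsilon\ge0$, let $\hat\pi$ minimize

$$\sum_{l,m}\pi_{lm}\tfrac12\|X_l-Y_m\|^2+\varepsilon\sum_{l,m}\pi_{lm}\log(N^2\pi_{lm})$$

over nonnegative matrices with row and column sums $1/N$. For $\varepsilon>0$, duality gives numbers $\psi_m$ such that the functions

$$\hat\Phi(z)=\varepsilon\log\sum_m e^{(\langle z,Y_m\rangle-\psi_m)/\varepsilon},\qquad p_m(z)=e^{(\langle z,Y_m\rangle-\psi_m-\hat\Phi(z))/\varepsilon}$$

satisfy $p_m(X_l)=N\hat\pi_{lm}$. For $\varepsilon=0$, take an optimal dual vector $\psi$ and set $\hat\Phi(z)=\max_m(\langle z,Y_m\rangle-\psi_m)$. Then $p(z)$ is a measurably chosen probability vector on the maximizers, again with $p_m(X_l)=N\hat\pi_{lm}$.

The **entropic estimator** [6, 19] and the **nearest-neighbor estimator** [12, 15] are

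$$\hat T(z)=\sum_m p_m(z)Y_m,\qquad \hat T^{\rm NN}(z)=\hat T(X_{l(z)}),$$

where $X_{l(z)}$ is closest to $z$ in $\|\cdot\|$.

The vector $\hat T(z)$ is a subgradient of the convex function $\hat\Phi$ for the inner product $\langle\cdot,\cdot\rangle$. The entropy sum lies in $[0,\log N]$. Hence, for every feasible $\pi$ and every $G(x,y)=f(x)+g(y)-\langle x,y\rangle$,

$$\sum\hat\pi_{lm}G(X_l,Y_m)\le\sum\pi_{lm}G(X_l,Y_m)+\varepsilon\log N. \tag{2.1}$$

Our first result supplies a good competitor $\pi$. Call a measurable function $w:\Omega\times[0,\infty)\to[0,\infty)$ a *modulus with constant $A$* if it is nondecreasing in its second argument and

$$w(z,R)\le w(z',R+\|z-z'\|),\qquad \int_\Omega w(z,R)\,dz\le AR^2 .$$

**Theorem 2.2.** Let $d\ge3$, $\sigma_1\ge\dots\ge\sigma_d=1$ and $V\le N$. Suppose $\rho$ has a density with values in $[1/M,M]$, and let $\rho_N$ be its empirical measure. Put

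$$r=r_0+\frac{\sigma_1}{\sqrt N}+\sqrt{\frac{\sigma_1\sigma_2}{N}}\,\log N. \tag{2.2}$$

For every deterministic modulus $w$ with constant $A$,

$$\mathbb E\inf_{\gamma\in\Pi(\rho,\rho_N)}\int w(z,\|z-x\|)\,d\gamma(z,x)\le CAr^2,$$

where $\Pi$ denotes the set of couplings. In particular, $\mathbb EW_\sigma^2(\rho,\rho_N)\le Cr^2$.

The term $r_0$ is the volume factor behind [21, Theorem 2.1]. That result is asymptotic for fixed scales, whereas our weights vary with $N$. We therefore give a separate proof in Appendix A. Allowing a general modulus lets us handle transport maps with no regularity.

The next result, proved in Appendix B, shows that the volume factor cannot be avoided.

**Theorem 2.3.** Let $\rho=\mu$ be uniform and $\sigma_d=1$. For every $\varepsilon\ge0$,

$$\mathbb E\int_\Omega|\hat T_d(z)-z_d|\,dz+\sqrt\varepsilon\ \ge\ c\min\{r_0,\ 1/\log N\}.$$

We now consider conditional Brenier maps. Write $x=(x',x'')\in[0,1]^{d_1}\times[0,1]^{d_2}$ with $d_1,d_2\ge1$. Fix $M>1$, $L>0$ and $0<s\le1$. Let $\mathcal C_s$ be the class of pairs $(\rho,\mu)$ with the following properties.

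1. The law $\rho$ is a product of a covariate law and a noise law, and its density takes values in $[1/M,M]$.
2. We have $\mu=T_\#\rho$, where $T(x)=(x',\nabla_{x''}\phi(x))$ takes values in $\Omega$ and $M^{-1}I\preceq\nabla^2_{x''}\phi\preceq MI$.
3. On $\Omega$, $|\phi(x',x'')-\phi(y',x'')|\le L|x'-y'|^s$.

Then $T$ is the conditional Brenier map. The reference sample may be independent of the data, or it may reuse the observed covariates with fresh noise.

**Theorem 2.4.** Suppose $2d_1+sd_2\ge4$, and set

$$\tau=N^{-1/(d_2+2d_1/s)},\qquad t=\tau^{4/s-2}.$$

Take $\sigma_i=t^{-1/2}$ for $i\le d_1$, $\sigma_i=1$ otherwise, and $0\le\varepsilon\le\tau^2/\log N$. Then

$$\sup_{\mathcal C_s}\ \mathbb E\int|\hat T-T|^2\,d\rho\le C\tau^2 .$$

The same bound holds for $\hat T^{\rm NN}$ and for the coupling error $\mathbb E\sum\hat\pi_{lm}|Y_m-T(X_l)|^2$.

Conversely, every estimator based on $Y_1,\dots,Y_N$, knowledge of $\rho$ and independent randomness has worst-case squared $L^2(\rho)$ risk at least $c\tau^2$ over $\mathcal C_s$.

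The proof is in Appendix C. The dimension condition always holds when $d_1\ge2$.

Maps in $\mathcal C_s$ are $(s/2)$-Hölder in the covariate. For $d_2\ge3$, our exponent agrees with the one obtained by binning in [17] under $(s/2)$-Hölder continuity of the conditional laws. For $d_2=2$ that rate has an extra logarithm, and for $d_2=1$ it is polynomially slower. In these two cases the weighted cost makes use of the stronger assumption on the potential.

Finally, we consider KR maps, with $\rho$ uniform. Let $\mathcal K_L$ be the class of laws on $\Omega$ whose successive conditional laws have versions satisfying

$$W_1\big(\mu_j(\cdot\mid y_{<j}),\mu_j(\cdot\mid\tilde y_{<j})\big)\le L|y_{<j}-\tilde y_{<j}|$$

on $[0,1]^{j-1}$. No density is required. If $Q_j(y_{<j},\cdot)$ is the conditional quantile function, the KR map is defined by $T_j(x)=Q_j(T_{<j}(x),x_j)$. Put

$$D=\frac{d(d+1)}2,\qquad \mathcal R(\sigma,\varepsilon)=\sup_{\mu\in\mathcal K_L}\mathbb E\int_\Omega|\hat T-T|\,dx .$$

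**Theorem 2.5.** Let $d\ge3$ and $L\ge1$.

(a) If $h=N^{-1/D}$, $\sigma_i=h^{i-d}$ and $0\le\varepsilon\le h^2/\log N$, then $\mathcal R(\sigma,\varepsilon)\le CN^{-1/D}$. The same bound holds for $\hat T^{\rm NN}$.

(b) For all sufficiently large $N$, all deterministic weights $\sigma$ and all $\varepsilon\ge0$,

$$\mathcal R(\sigma,\varepsilon)\ge cN^{-1/D}(\log N)^{-1/2}.$$

If $\varepsilon\log N\le cN^{-2/D}$, in particular if $\varepsilon=0$, then $\mathcal R(\sigma,\varepsilon)\ge cN^{-1/D}$.

The proof is in Appendix D. Informally, accuracy $\delta$ requires each ratio $\sigma_{j+1}/\sigma_j$ to be $O(\delta)$. This forces $V\gtrsim\delta^{-d(d-1)/2}$, and Theorem 2.3 then requires $N\gtrsim V\delta^{-d}$.

## 3. Examples

These examples are analytic consequences of Section 2.

**Example 3.1 (tuning).** In [6], the cost is $\frac12(|x'-y'|^2+t|x''-y''|^2)$, so the regularization parameter there is $\varepsilon'=t\varepsilon$. The Gaussian calculation suggests $t\asymp N^{-1/3}$ and $\varepsilon'\asymp t^2$, a rule that the authors use in experiments without claiming optimality.

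For $s=1$, Theorem 2.4 gives $t=N^{-2/(2d_1+d_2)}$ and $\varepsilon'\le t^2/\log N$. This supports the rule for $\varepsilon'$ up to a logarithm, but $t$ must depend on the dimension. Indeed, the Gaussian rule gives $V=N^{d_1/6}$ and $\varepsilon=N^{-1/3}$. When $d_1\ge6$, Theorem 2.3 shows that the resulting $L^1$ error is at least $c/\log N$ for large $N$, even if $T$ is the identity.

**Example 3.2 (a faster KR estimator).** Round the data to a grid of mesh $\kappa\asymp N^{-1/(d+1)}$. This gives the adapted empirical measure of [4]. Let $\tilde T$ be its KR map.

Condition on the first $j-1$ coordinates of the data, and consider a cell in these coordinates containing $n$ points. Their $j$th coordinates are independent, with laws within $C\kappa$ in $W_1$ of the conditional law at the grid point. Since $W_1$ is the $L^1$ distance between distribution functions, their rounded empirical law has expected error at most $C\kappa+n^{-1/2}$.

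The cell has mass $n/N$, and there are at most $C\kappa^{-(d-1)}$ cells. Cauchy–Schwarz gives $\sum\sqrt n/N\le C\kappa$, so

$$\mathbb E\int|\tilde T_j-T_j|\le C\kappa+L\,\mathbb E\int|\tilde T_{<j}-T_{<j}|.$$

Thus $\tilde T$ has risk $O(N^{-1/(d+1)})$ on $\mathcal K_L$. For $d=10$, its exponent is $1/11$, against $1/55$ for the best weighted cost.

**Example 3.3 (smooth targets).** Steps 1 and 2 of Appendix D.3 use only $d$ fixed targets, all with affine KR maps. Let $\delta$ be the largest risk of $\hat T$ on these targets plus $\sqrt\varepsilon$. Unless $\delta\ge c/\log N$, those steps give

$$(C\delta)^{-d(d-1)/4}\le V\le CN\delta^d .$$

Hence $\delta\ge cN^{-4/(d(d+3))}$. With weak regularization, the sample complexity has an exponent quadratic in $d$ even for affine maps.

## 4. Summary and conclusion

We showed that the product of the cost weights controls the sampling error of weighted-cost transport. With two blocks, this gives minimax optimal estimators of conditional Brenier maps and an explicit tuning rule. With $d$ blocks, it gives a sample complexity with exponent $d(d+1)/2$ that no choice of weights or regularization improves.

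Our results assume compact support, so they do not cover a Gaussian reference. They also exclude $2d_1+sd_2<4$ in Theorem 2.4 and $d=2$ in Theorem 2.5. For larger $\varepsilon$, a factor $\sqrt{\log N}$ remains in Theorem 2.5(b). It would be useful to close these gaps and to choose $t$ without knowing $s$.

## Appendix A. Proof for Theorem 2.2

We combine an anisotropic dyadic partition [1, 11, 21] with a Haar-wavelet flux, in the spirit of [16, 18].

**Partition.** Let $\mathcal P_0=\{\Omega\}$. Obtain $\mathcal P_{k+1}$ by halving every box of $\mathcal P_k$ along a common coordinate $i_k$ of greatest weighted side length. Call this length $\ell_k$. Stop at $J=\lfloor\log_2N\rfloor$.

Let $p$ be the number of indices with $\sigma_i\ge\ell_k$. The coordinates $i>p$ have not been halved before step $k$, and each of the first $p$ sides has length at least $\ell_k/2$. Therefore

$$\ell_k\le2\max_{p\le d}(\sigma_1\cdots\sigma_p2^{-k})^{1/p}.$$

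Since $\sigma_1\cdots\sigma_p\le V\le N$, we have $(\sigma_1\cdots\sigma_p/N)^{1/p}\le r_0$. Summing separately for $p=1$, $p=2$ and $p\ge3$ gives

$$\ell_J\le4r_0,\qquad\sum_{k<J}\ell_k\sqrt{2^k/N}\le Cr. \tag{A.1}$$

**Flux.** Let $f_0,f_1$ be the histogram densities of $\rho,\rho_N$ on $\mathcal P_J$. For $F\in\mathcal P_k$ with lower and upper halves $F^-,F^+$, put

$$a_F=(\rho_N-\rho)(F^+)-(\rho_N-\rho)(F^-).$$

Let $t_F$ be the tent function in coordinate $i_k$, supported on $F$, with slope $1$ on $F^-$ and $-1$ on $F^+$. Define

$$v=\sum_{k<J}\sum_{F\in\mathcal P_k}\frac{a_F}{|F|}\,t_F\,e_{i_k}.$$

The Haar expansion of $f_1-f_0$ shows that $\operatorname{div}v=f_0-f_1$ in distributions on $\mathbb R^d$. As $|F|\ge1/N$,

$$\mathbb Ea_F^4\le C\big(|F|^2N^{-2}+|F|N^{-3}\big)\le C(|F|/N)^2.$$

Also $\|t_Fe_{i_k}\|\le\ell_k$. Minkowski's inequality and (A.1) yield

$$\sup_{z\in\Omega}\mathbb E\|v(z)\|^4\le Cr^4. \tag{A.2}$$

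**Coupling.** For $\theta\in[0,1)$, set

$$g_\theta=(1-\theta)^4f_0+\big(1-(1-\theta)^4\big)f_1,\qquad b_\theta=4(1-\theta)^3v/g_\theta,$$

and let $g_1=f_1$. Then $\partial_\theta g_\theta+\operatorname{div}(g_\theta b_\theta)=0$. Since $f_0\ge1/M$, we have $\|b_\theta\|^4g_\theta\le256M^3\|v\|^4$.

We use the superposition principle [3, Theorem 8.2.1]. It states that a weakly continuous probability solution of the continuity equation with $\iint\|b_\theta\|^4g_\theta<\infty$ is represented by a random absolutely continuous curve $\zeta$, with $\zeta_\theta\sim g_\theta$ and $\dot\zeta_\theta=b_\theta(\zeta_\theta)$.

Draw $z$ from $\rho$ conditioned on the box of $\mathcal P_J$ containing $\zeta_0$. Draw $x$ from $\rho_N$ conditioned on the box containing $\zeta_1$. This couples $\rho$ and $\rho_N$. If $R\ge r$ and $\zeta$ has weighted length at most $R$, then (A.1) gives

$$w(z,\|z-x\|)\le w(\zeta_\theta,CR)\quad\text{for every }\theta.$$

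Taking $\theta=0$, curves of length at most $r$ contribute at most $CAr^2$.

A curve of length in $(R/2,R]$ satisfies $1\le16R^{-4}\int_0^1\|\dot\zeta_\theta\|^4d\theta$. Such curves therefore contribute at most

$$CR^{-4}\int_\Omega w(y,CR)\|v(y)\|^4dy.$$

By (A.2), this has expectation at most $CAr^4R^{-2}$. Summing over $R=2^kr$, $k\ge1$, proves the theorem. The last assertion is the case $w(z,R)=R^2$. ∎

## Appendix B. Proof for Theorem 2.3

We begin with two facts about convex functions. Unweighted estimates of this kind appear in [7, 9, 20]. We include a proof because the constants must be independent of $\sigma$.

**Lemma B.1.** For arbitrary positive weights, let $\Phi:\mathbb R^d\to\mathbb R$ be convex, with all its $\langle\cdot,\cdot\rangle$-subgradients in $\Omega$. Let $S$ be a measurable selection of subgradients. Let $o(z,R)$ be the weighted diameter of the set of subgradients at points of $B(z,R)$. Put

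$$\Phi^*(y)=\sup_x\big(\langle x,y\rangle-\Phi(x)\big),\qquad G(x,y)=\Phi(x)+\Phi^*(y)-\langle x,y\rangle\ge0.$$

Then, for all $R>0$,

$$\int_\Omega o(z,R)\,dz\le16d^2R,\qquad\|y-S(x)\|\le\frac{G(x,y)}R+o(x,R). \tag{B.1}$$

In particular, every random pair $(x,y)$ with $x$ uniform on $\Omega$ satisfies

$$\mathbb E\|y-S(x)\|\le C\sqrt{\mathbb EG(x,y)}. \tag{B.2}$$

*Proof.* Put $u_i=e_i/\sigma_i$, $a=2\sqrt dR$, and

$$\Phi_z(x)=\Phi(x)-\Phi(z)-\langle S(z),x-z\rangle\ge0.$$

The convex hull of the points $z\pm au_i$ contains $B(z,2R)$. Hence

$$\sup_{B(z,2R)}\Phi_z\le\sum_{i,\pm}\Phi_z(z\pm au_i)\le a\sum_i\sigma_i\big(S_i(z+au_i)-S_i(z-au_i)\big).$$

The function $S_i$ is nondecreasing in coordinate $i$ and takes values in $[0,1]$. The $i$th difference therefore has integral at most $2a/\sigma_i$, and the supremum has integral at most $2da^2$.

Every subgradient at a point of $B(z,R)$ lies within $R^{-1}\sup_{B(z,2R)}\Phi_z$ of $S(z)$. This proves the first inequality.

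For the second, let $u$ be the unit vector along $y-S(x)$. Then

$$G(x,y)\ge\Phi(x)-\Phi(x+Ru)+R\langle u,y\rangle\ge R\langle u,y-S(x+Ru)\rangle\ge R\big(\|y-S(x)\|-o(x,R)\big).$$

Taking expectations and optimizing $R$ gives (B.2). ∎

Let $\delta$ be the left side of Theorem 2.3. We may assume $\delta\le c/\log N$ with $c$ small. The idea is that an accurate estimator traces a short path through many data points.

Let $z$ be uniform, and draw a data point $y$ with probabilities $p(z)$. For $\varepsilon>0$, differentiation gives

$$\sigma_i^2\operatorname{Var}_{p(z)}(y_i)=\varepsilon\,\partial_i\hat T_i(z).$$

Since $\hat T_i\in[0,1]$, integration gives $\mathbb E\sigma_i^2(y_i-\hat T_i(z))^2\le\varepsilon$. This also holds for $\varepsilon=0$, because $\hat\Phi$ is differentiable almost everywhere.

Put $n=\lfloor1/(32\delta)\rfloor$. Choose $z'\in[0,1]^{d-1}$ and $\theta\in[0,1]$ independently and uniformly. For $a=1,\dots,n$, let $z^a=(z',(a-\theta)/n)$ and draw $y^a$ from $p(z^a)$. Then

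$$\mathbb E\,\frac1n\sum_a|y^a_d-z^a_d|\le\delta.$$

By Markov's inequality, with probability at least $7/8$, at least half the indices satisfy $|y_d^a-z_d^a|<1/(2n)$. The corresponding data points are distinct. Applying (B.1) to $\hat\Phi$ also gives

$$\mathbb E\sum_{a<n}\|y^{a+1}-y^a\|\le16d^2+2n\sqrt{d\varepsilon}\le C.$$

Thus, with probability at least $3/4$, some $k=\lceil n/2\rceil$ distinct data points form a path of weighted length at most a constant $C_1$.

We now count such paths. Since $\int_{\mathbb R^d}e^{-\lambda\|y\|}dy=C/(V\lambda^d)$, a union bound and the exponential Markov inequality with $\lambda=k-1$ give

$$\frac34\le N^ke^{\lambda C_1}\Big(\frac{C}{V\lambda^d}\Big)^{k-1}=N\Big(\frac{Ce^{C_1}N}{V(k-1)^d}\Big)^{k-1}.$$

As $k-1\ge\max\{\log N,\ c/\delta\}$, it follows that $V\le CN\delta^d$. ∎

## Appendix C. Proof for Theorem 2.4

The chosen weights satisfy $V/N=\tau^d$ and

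$$\sigma_1/\sqrt N=\tau^{1+(2d_1+sd_2-4)/(2s)}\le\tau.$$

If $d_1\ge2$, the exponent exceeds $1$. If $d_1=1$, then $\sigma_2/\sigma_1\le\tau$. In either case the logarithm in (2.2) is absorbed, so $r\le C\tau$. The dimension condition also implies $d\ge3$.

**Step 1: error on the sample.** This step adapts the stability argument of [15]. Put $\Phi(x)=\frac12\sigma_1^2|x'|^2+\phi(x)$ and

$$\Gamma(x,\xi)=\Phi(x)-\Phi(\xi)-\langle T(\xi),x-\xi\rangle .$$

Expanding,

$$\begin{aligned}\Gamma(x,\xi)={}&\tfrac12\sigma_1^2|x'-\xi'|^2+\big[\phi(\xi',x'')-\phi(\xi)-\nabla_{x''}\phi(\xi)\cdot(x''-\xi'')\big]\\&+\big[\phi(x)-\phi(\xi',x'')\big].\end{aligned}$$

Because $\sigma_1=\tau^{1-2/s}$ and $s\le1$,

$$|x'-\xi'|^s=\tau^2\big(\sigma_1|x'-\xi'|/\tau\big)^s\le\tau^2+\tau\|x-\xi\|.$$

The assumptions on $\phi$ and Young's inequality now give

$$c\|x-\xi\|^2-C\tau^2\le\Gamma(x,\xi)\le C\|x-\xi\|^2+C\tau^2. \tag{C.1}$$

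Bounds of the same form hold for $\langle T(x)-T(\xi),x-\xi\rangle=\Gamma(x,\xi)+\Gamma(\xi,x)$.

The function $\phi(x',\cdot)-\phi(\xi',\cdot)$ is bounded by $L|x'-\xi'|^s$ and has bounded Hessian. One-sided differences with step $\frac12\min\{1,|x'-\xi'|^{s/2}\}$ bound its gradient by $C|x'-\xi'|^{s/2}$. Hence

$$\|T(x)-T(\xi)\|\le C(\|x-\xi\|+\tau). \tag{C.2}$$

The map $T$ is injective, and the points $\xi_m=T^{-1}(Y_m)$ are i.i.d. from $\rho$. By Theorem 2.2 and the triangle inequality, they can be coupled to the $X_l$ with expected squared distance at most $C\tau^2$. Apply (2.1) to $G(x,y)=\Gamma(x,T^{-1}y)$ with this competitor. Using (C.1) and then (C.2), we obtain

$$\mathbb E\sum\hat\pi_{lm}\|Y_m-T(X_l)\|^2\le C\tau^2 .$$

This proves the coupling bound, since $|\cdot|\le\|\cdot\|$. Writing $e(z)=\|\hat T(z)-T(z)\|$, Jensen's inequality gives

$$\mathbb E\,\frac1N\sum_le(X_l)^2\le C\tau^2. \tag{C.3}$$

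**Step 2: a large error spreads to a ball.** We claim that there are constants $C_1\ge1\ge c_1>0$ with the following property. If $z\in\Omega$ and $e(z)\ge R\ge C_1\tau$, then $e\ge c_1R$ on $\Omega\cap B(z_1,c_1R)$ for some $z_1\in\Omega\cap B(z,R)$.

Indices with $p_m(z)<N^{-2}$ contribute at most $\sqrt d\,\sigma_1/N\le\sqrt d\,\tau$ to $\sum_mp_m(z)\|Y_m-T(z)\|$. For large $C_1$, some $m$ therefore satisfies both $p_m(z)\ge N^{-2}$ and $\|Y_m-T(z)\|\ge R/2$. For this $m$,

$$\hat\Phi(z)\le\langle z,Y_m\rangle-\psi_m+2\tau^2.$$

Consequently, for every $x$,

$$\langle\hat T(x),x-z\rangle\ge\hat\Phi(x)-\hat\Phi(z)\ge\langle Y_m,x-z\rangle-2\tau^2. \tag{C.4}$$

Let $\lambda=\|\xi_m-z\|$. For large $C_1$, (C.1) and (C.2) give

$$\lambda\ge cR,\qquad\langle Y_m-T(z),\xi_m-z\rangle\ge c\lambda^2,\qquad\|Y_m-T(z)\|\le C\lambda .$$

For a small constant $a$, the point $z_1=z+aR(\xi_m-z)/\lambda$ lies on the segment from $z$ to $\xi_m$, hence in $\Omega$. For $x\in\Omega\cap B(z_1,a^2R)$,

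$$\langle Y_m-T(z),x-z\rangle\ge aR\lambda(c-Ca)\ge c_2aR^2,$$

while $\langle T(x)-T(z),x-z\rangle\le C(a^2R^2+\tau^2)$. Choose $a$ small and then $C_1$ large. With (C.4), these inequalities give

$$\langle\hat T(x)-T(x),x-z\rangle\ge c_2aR^2/2 .$$

Since $\|x-z\|\le2aR$, we get $e(x)\ge c_2R/4$. This proves the claim.

**Step 3: error off the sample.** Fix $R$ with $C_1\tau\le R\le\sqrt d\,\sigma_1$; larger errors cannot occur. Divide coordinate $i$ into $n_i=\lceil\sqrt d\,\sigma_i/(c_1R)\rceil$ equal parts. The resulting boxes have weighted diameter at most $c_1R$, and the $2R$-neighborhood of each box meets at most $C$ boxes.

We have $n_i\le C\sigma_i/\tau$ for all $i$, and $n_1\le C\sigma_1/R$. Every box $F$ therefore satisfies $N\rho(F)\ge cR/\tau$. Call $F$ *deficient* if $\rho_N(F)<\rho(F)/2$. By Chernoff's bound, this has probability at most $\exp(-cR/\tau)$.

Let $U_R$ be the set of points of $\Omega$ within distance $R$ of a point where $e\ge R$. By Step 2, each point of $U_R$ is within $2R$ of a box on which $e\ge c_1R$. Such a box is either deficient or has $\rho(F)\le2\rho_N(F)$. Hence

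$$\mathbb E\rho(U_R)\le C\exp(-cR/\tau)+\frac CN\,\mathbb E\#\{l:e(X_l)\ge c_1R\}.$$

Multiplying by $2R$, integrating and using (C.3) gives $\mathbb E\int e^2d\rho\le C\tau^2$.

If $z\notin U_R$ and its box is not deficient, its nearest sample point is within distance $R$ and has error below $R$. Then (C.2) gives $\|\hat T^{\rm NN}(z)-T(z)\|\le CR$. The same integration proves the bound for $\hat T^{\rm NN}$.

**Step 4: minimax lower bound.** We use Assouad's method with $\rho$ uniform. The cube contains at least $2^{-d}N$ disjoint boxes with covariate sides $\tau^{2/s}$ and response sides $\tau$. Each has volume $1/N$. Rescale a fixed nonzero $\chi\in C_c^\infty((0,1)^d)$ to a bump $\chi_F$ on each box, keeping its height. Set

$$\phi_\omega(x)=\tfrac12|x''|^2+a\tau^2\sum_F\omega_F\chi_F(x),\qquad\omega_F\in\{0,1\}.$$

The perturbation has $x''$-Hessian at most $Ca$. Its increment between covariates $x'$ and $y'$ is at most

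$$Ca\tau^2\min\{1,|x'-y'|\tau^{-2/s}\}\le Ca|x'-y'|^s.$$

For small $a$, the map $T_\omega$ also sends each box into itself. All these models therefore lie in $\mathcal C_s$.

Draw the $\omega_F$ independently and uniformly, and write $Y_m=T_\omega(\xi_m)$ with $\xi_m$ i.i.d. uniform. With probability $(1-1/N)^N\ge1/4$, no $\xi_m$ lies in $F$, and then the data do not depend on $\omega_F$. On this event, any estimator has squared error on $F$, averaged over $\omega_F$, at least

$$\tfrac14\int_F|a\tau^2\nabla_{x''}\chi_F|^2=c\tau^2/N.$$

Summing over $F$ completes the proof. ∎

## Appendix D. Proof for Theorem 2.5

Throughout, $\rho$ is uniform and $h_j=\sigma_{j+1}/\sigma_j$. Let $S=\nabla_\sigma\Phi$ be the optimal map from $\rho$ to $\mu$ for the cost (1.1). By Brenier's theorem, we may take $\Phi$ to be a supremum of affine functions with slopes in the support of $\mu$. Thus Lemma B.1 applies, and we use its notation $o$ and $G$.

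### D.1. Sampling error

**Lemma D.1.** Suppose $\sigma_1\ge\dots\ge\sigma_d=1$ and $V\le N$. Put $\bar r=r+\sqrt{\varepsilon\log N}$. For every law $\mu$ on $\Omega$ and every $i$,

$$\mathbb E\int_\Omega|\hat T_i-S_i|\le C(\bar r/\sigma_i+r_0).$$

The same bound holds for $\hat T^{\rm NN}$.

*Proof.* Enlarge the probability space so that $Y_m=S(\xi_m)$ with $\xi_m$ i.i.d. uniform. If $x,\xi\in B(z,R)$, then

$$G(x,S(\xi))\le\langle S(x)-S(\xi),x-\xi\rangle\le w(z,R):=2R\,o(z,R).$$

By (B.1), $w$ is a modulus with constant $32d^2$. Apply Theorem 2.2 to each of the samples $(X_l)$ and $(\xi_m)$, and glue the two couplings along $z\sim\rho$. Since

$$G(x,S(\xi))\le w(z,\|z-x\|)+w(z,\|z-\xi\|),$$

the resulting competitor has expected $G$-cost at most $Cr^2$. Put $G_l=G(X_l,\hat T(X_l))$. By (2.1) and convexity of $G$ in its second argument,

$$\mathbb E\,\frac1N\sum_lG_l\le C\bar r^2. \tag{D.1}$$

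Fix a $1/4$-net $\mathcal U$ of the weighted unit sphere with at most $C$ elements, and let $\Lambda_k=2^kr_0$. Call $k\ge0$ *good for $z$* if $B(z,2\Lambda_k)\subset\Omega$ and each ball $B(z+\Lambda_ku,\Lambda_k/4)$, $u\in\mathcal U$, contains some $X_l$. Each of these small balls has volume $c2^{kd}/N$. The first good index $k(z)$ therefore satisfies

$$\mathbb P(k(z)=k)\le C\exp(-c2^{kd}).$$

If $z$ has weighted distance $b$ from the boundary, the probability that no index is good is at most $C\exp(-c(b/r_0)^d)$. Points within distance $b$ of the boundary have volume at most $2db$. Since $|\hat T_i-S_i|\le1$, points with no good index contribute at most $Cr_0$.

Suppose $k$ is good, and let $u$ be the unit vector along $\hat T(z)-S(z)$. Some $X_l$ lies within $\Lambda_k/2$ of $z+\Lambda_ku$. Monotonicity of $\hat T$ gives

$$\tfrac12\Lambda_k\|\hat T(z)-S(z)\|\le\langle\hat T(z)-S(z),X_l-z\rangle\le\langle\hat T(X_l)-S(z),X_l-z\rangle .$$

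Thus $\|\hat T(z)-S(z)\|\le3\|\hat T(X_l)-S(z)\|$ for some $X_l\in B(z,2\Lambda_k)$. The same statement is immediate for $\hat T^{\rm NN}$.

Apply (B.1) at $X_l$ with $R_k=2^{k(d+1)}\bar r$. Whenever a good index exists, the weighted error at $z$ is at most

$$3\sum_{k\ge0}\Big[\frac1{R_k}\sum_lG_l\mathbf 1\{X_l\in B(z,2\Lambda_k)\}+2\,o(z,3R_k)\mathbf 1\{k(z)=k\}\Big].$$

The function $o$ is deterministic. By (D.1) and (B.1), the expected integral of this expression is at most

$$C\sum_{k\ge0}\Big[\frac{2^{kd}\bar r^2}{R_k}+R_k\exp(-c2^{kd})\Big]\le C\bar r.$$

Dividing by $\sigma_i$ proves the lemma. ∎

### D.2. Approximation error and proof of part (a)

We follow the coordinate-by-coordinate comparison of [8], keeping track of the errors.

**Lemma D.2.** If $\mu\in\mathcal K_L$ and $h=\max_jh_j\le1$, then $\int_\Omega|S-T|\le Ch$.

*Proof.* Let $S^j$ be the weighted optimal map between the marginals of $\rho$ and $\mu$ on the first $j$ coordinates. Then $S^1=T_1$ and $S^d=S$. Fix $j\ge2$, and write points of $[0,1]^j$ as $x=(x',u)$ and $y=(y',v)$. Put $\bar y=S^{j-1}(x')$, and let $G'$ be the function of Lemma B.1 associated with $S^{j-1}$.

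Extend $Q_j(y',\cdot)$ by $0$ to the left of $[0,1]$ and by $1$ to the right. Let $\varphi(y',u)=\int_0^uQ_j(y',a)\,da$, and let $\varphi^*$ be its conjugate in $u$. Since $W_1$ is the $L^1$ distance between quantile functions, $\varphi$ is $L$-Lipschitz in $y'$, uniformly in $u\in\mathbb R$. The same then holds for $\varphi^*(y',v)$ with $v\in[0,1]$.

The map $P(x)=(\bar y,Q_j(\bar y,u))$ has the same target law as $S^j$. The function

$$G'(x',y')+\sigma_j^2\big[\varphi(\bar y,u)+\varphi^*(y',v)-uv\big]$$

has the form $f(x)+g(y)-\langle x,y\rangle$ and vanishes on the graph of $P$. By optimality, its mean is nonpositive when $x$ is uniform and $y=S^j(x)$. For this pair, put

$$H=\varphi(\bar y,u)+\varphi^*(\bar y,v)-uv\ge0,\qquad b=\mathbb E|y'-\bar y|.$$

Then

$$\mathbb EG'+\sigma_j^2\,\mathbb EH\le L\sigma_j^2b.$$

By (B.2), $\sigma_{j-1}^2b^2\le C\,\mathbb EG'$. Hence $b\le Ch^2$ and $\mathbb EH\le Ch^2$.

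Given $x'$, the variable $u$ is uniform. The one-dimensional case of (B.2) and Jensen's inequality give $\mathbb E|v-Q_j(\bar y,u)|\le Ch$. Thus $\int|S^j-P|\le Ch$. Finally,

$$\int|P-T_{\le j}|\le(1+L)\int|S^{j-1}-T_{<j}|,$$

and induction on $j$ finishes the proof. ∎

For the weights in part (a), $V/N=h^d$, so $r_0=h$. Since $D\ge2d$ for $d\ge3$,

$$\sigma_1/\sqrt N=h^{D/2-d+1}\le h.$$

The last term of (2.2) is at most $h^{3/2}\log N\le Ch$. Thus $\bar r\le Ch$, and Lemmas D.1 and D.2 prove part (a).

### D.3. Proof of part (b)

Write $\mathcal R=\mathcal R(\sigma,\varepsilon)$. We first show that

$$\mathcal R+\sqrt{\varepsilon\log N}>\delta:=c_0N^{-1/D} \tag{D.2}$$

for a small constant $c_0\le1$ and all large $N$. Suppose this fails. We will choose a large constant $A$, then $c_0$, and then take $N$ large. Constants $C$ do not depend on $A$ or $c_0$. Constants $C_A$ may depend on $A$.

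**Step 1: the weights decrease.** Fix $j<d$. Consider the target whose KR map has $T_{j+1}=(x_j+x_{j+1})/2$ and $T_i=x_i$ otherwise. It lies in $\mathcal K_L$. Fix $\chi\in C_c^\infty((0,1)^d)$ with integral $1$. Since $\hat T=\nabla_\sigma\hat\Phi$ almost everywhere, integration by parts gives

$$\int\hat T_j\,\partial_{j+1}\chi=h_j^2\int\hat T_{j+1}\,\partial_j\chi .$$

With $T$ in place of $\hat T$, these integrals equal $0$ and $-1/2$. Taking expectations gives $h_j^2(1/2-C\delta)\le C\delta$, so

$$h_j^2\le C\delta\qquad(j<d). \tag{D.3}$$

In particular, the weights decrease and $\sigma_d=1$.

**Step 2: the volume is small.** The uniform target lies in $\mathcal K_L$. Since $\delta\log N$ is small, Theorem 2.3 gives $r_0\le C\delta$. Equivalently,

$$V=\prod_{j<d}h_j^{-j}\le CN\delta^d. \tag{D.4}$$

In particular, $V\le N$.

**Step 3: some ratio dominates the sampling error.** If $h_j\le A\delta$ for every $j$, then (D.4) gives $1\le C_AN\delta^D=C_Ac_0^D$. This is false for small $c_0$. Let $j$ be the first index with $h_j>A\delta$, and put

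$$\kappa=\frac{\sigma_1^2}{Nh_j^2\sigma_{j+1}^2}=\frac1N\,h_j^{-4}\prod_{i<j}h_i^{-2}.$$

If $j=1$, then $\kappa\le N^{-1}\delta^{-4}\to0$, because $D\ge6$.

If $j\ge2$, use $h_i\le A\delta$ for $i<j$, (D.3) for $i\ge j$, and (D.4). This gives

$$\kappa=\frac{V^2}N\Big(\prod_{i<j}h_i^{2i-2}\Big)h_j^{2j-4}\prod_{j<i<d}h_i^{2i}\le C_AN\delta^{D+d+j(j-5)/2}\le C_Ac_0^D,$$

where we used $j(j-5)/2\ge-3$ and $d\ge3$.

In both cases we can arrange $\kappa\le A^{-2}$. By (D.3), $\sqrt{h_1}\log N\le1$ for large $N$, so $r\le r_0+2\sigma_1/\sqrt N$. Lemma D.1 now shows that, for every target,

$$\mathbb E\int|\hat T_{j+1}-S_{j+1}|\le C\big(\delta+h_j\sqrt\kappa\big)\le Ch_j/A. \tag{D.5}$$

**Step 4: a target with approximation error of order $h_j$.** Put $q=\lceil1/h_j\rceil$, $\theta=1/(4q)$ and $F(y)=\cos(\pi qy_j)\cos(\pi y_{j+1})$. Let $\mu$ have density $1+\theta F$. The conditional distribution function of coordinate $j+1$ is

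$$v\mapsto v+\frac\theta\pi\cos(\pi qy_j)\sin(\pi v),$$

and all other successive conditional laws are uniform. Hence $\mu\in\mathcal K_L$. The displacement $b=T_{j+1}-x_{j+1}$ satisfies $|b|\le\theta/\pi$, and the change of variables $y=T(x)$ gives $\int b^2=\theta^2/(4\pi^2)$.

We have $\operatorname{div}\nabla_\sigma F=-\lambda F$, where

$$\lambda=\pi^2\big(q^2\sigma_j^{-2}+\sigma_{j+1}^{-2}\big)\ge2\pi^2\sigma_{j+1}^{-2}.$$

The flux $\theta\nabla_\sigma F/\lambda$ has zero normal component on the boundary. It drives the densities $1+a\theta F\ge3/4$, $a\in[0,1]$, from $\rho$ to $\mu$. By the Benamou–Brenier formula [3, Chapter 8], $W_\sigma^2$ is at most the kinetic energy of this path:

$$W_\sigma^2(\rho,\mu)\le\frac43\cdot\frac{\theta^2}{4\lambda}\le\frac23\,\sigma_{j+1}^2\int b^2 .$$

Thus $\tilde b=S_{j+1}-x_{j+1}$ satisfies $\int\tilde b^2\le\frac23\int b^2$. By Cauchy–Schwarz,

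$$\frac\theta\pi\int|T_{j+1}-S_{j+1}|\ge\int b(b-\tilde b)\ge\big(1-\sqrt{2/3}\big)\int b^2 .$$

Therefore $\int|T_{j+1}-S_{j+1}|\ge c\theta\ge ch_j$. Together with (D.5) and $\mathcal R\le\delta<h_j/A$, this gives $ch_j\le Ch_j/A$. For large $A$ this is a contradiction, which proves (D.2).

**Step 5: larger regularization.** We show that

$$\mathcal R\ge c\min\{1,\sqrt\varepsilon\}. \tag{D.6}$$

Let $\beta=\sqrt\varepsilon>0$, and choose $i$ with $\sigma_i=1$. Let $f(u)$ be the restriction of $\hat T_i$ to a line in direction $i$. It is nondecreasing with values in $[0,1]$. Under the probabilities $p$ at position $u$, we have $f'(u)=\operatorname{Var}(y_i)/\beta^2$ and

$$\log\mathbb E\,e^{\pm(y_i-f(u))/\beta}=\int_0^{\pm1/\beta}\big(f(u+\beta^2a)-f(u)\big)\,da\le\frac{f(u+\beta)-f(u-\beta)}\beta .$$

Since $a^2\le e^a+e^{-a}$,

$$f'(u)\le2\exp\Big(\frac{f(u+\beta)-f(u-\beta)}\beta\Big).$$

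Let $q=\max\{2,\lceil1/\beta\rceil\}$. Take the product target with $T_i=\lfloor qx_i\rfloor/q$ and all other components equal to the identity. It lies in $\mathcal K_L$.

The intervals $[k/q-2\beta,k/q+2\beta]$, $1\le k<q$, cover each point at most $5\beta q$ times. Hence $f$ increases by at most $20\beta$ on at least half of them. For these $k$, we have $f'\le2e^{20}$ within distance $1/(2q)$ of $k/q$.

At $k/q$, the function $T_i$ jumps by $1/q$. Each of these disjoint neighborhoods therefore contributes at least $c/q^2$ to $\int|f-T_i|$. Summing over $k$ and integrating over lines gives $\mathcal R\ge c/q$, which proves (D.6).

If $\sqrt{\varepsilon\log N}\le\delta/2$, then (D.2) gives $\mathcal R\ge\delta/2$. Otherwise (D.6) gives $\mathcal R\ge c\delta/\sqrt{\log N}$. This proves part (b). ∎
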